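# The Power and Limits of Segmentation for Predictive Optimization under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

A common way to optimize from observational data is to split customers into segments, regress reward on decision within each, and choose the decision that looks best. We ask how much protection against confounding $K$ well-chosen segments can give. We work with population quantities, rewards in $[0,1]$, and finite decision sets of any size. Segments are built from the true rewards given all confounders. They must work for every historical policy whose decision probabilities vary across customers by at most a factor $\Gamma>1$.

No fixed number of segments can guarantee accurate predictions, but segments can guarantee good decisions. Against the best decision for each segment, the worst-case loss is $(C_\Gamma+o(1))/\ln K$, and we determine $C_\Gamma$. Against the best single decision for the whole population, it is $K^{-1/k_\Gamma+o(1)}$, and we determine $k_\Gamma$. This exponent has a phase transition: $k_\Gamma=1$ exactly when $\Gamma$ is at most the golden ratio. For single-product pricing with monotone demand, the first loss is of order $K^{-1/2}$, even if the historical policy is known.

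## 1. Introduction

Managers often learn what to do from records of what was done. Past decisions were tailored to the customers who received them, so a decision can look profitable merely because it went to profitable customers. Bertsimas and Kallus (2016) study the *predictive approach*, which ignores this and maximizes the regression of reward on decision. They show that it can price well despite its bias, provided that the shape of demand and the size or form of the confounding are restricted.

In practice the approach is run within segments. Besbes et al. (2010), for example, set auto loan rates in eight segments defined by credit score, term, and season. Bertsimas and Kallus argue that such predefined segments remain confounded, and their test rejects the optimality of the predictive rate in many of them. This leaves a design question open: would better segments have sufficed, and how many would be needed?

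Earlier work on stratification aims to remove bias. For two treatments, subclassification does so as the number of strata grows (Cochran 1968, Rosenbaum and Rubin 1984, Wang and Zhou 2016). Multicalibrated partitions make one target nearly uncorrelated with many other functions, using $O(1/\epsilon)$ cells for accuracy $\epsilon$ (Hébert-Johnson et al. 2018, Gopalan et al. 2022, Casacuberta et al. 2024). Applied to each decision in turn, these tools need more segments as the decision set grows. Other work replaces the predictive optimizer with a robust one (Kallus and Zhou 2021), or bounds the equilibrium cost of using the wrong controls (Spiegler 2023). We keep the optimizer and design the segments. We know of no earlier rates for this problem that are uniform in the number of decisions.

An *instance* consists of covariates $X$, a finite decision set $\mathcal Z$, and rewards
$$R(z,x)=r(z)\,\mathbb E[Y(z)\mid X=x]\in[0,1],$$
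where $Y(z)$ is the potential outcome and $r(z)$ is a known margin. We call a value of $X$ a *type*. Historical decisions $Z$ follow a *policy* $f(z\mid x)$ and are independent of each $Y(z)$ given $X$. Fix $\Gamma>1$ and write $g=1-1/\Gamma$. In the spirit of Rosenbaum (2002), we call the policy *admissible* if
$$0<f(z\mid x)\le\Gamma f(z\mid x')\qquad\text{for all }z,x,x'. \tag{1}$$

A *segmentation* $\mathcal A$ partitions the types. The analyst sees only the segment, the decision, and the outcome. Let $\mathbb E_A$ and $\mathbb P_A$ denote conditioning on $X\in A$. The true and predicted rewards in segment $A$ are
$$R_A(z)=\mathbb E_A[R(z,X)],\qquad \tilde R_A(z)=\frac{\mathbb E_A[f(z\mid X)R(z,X)]}{\mathbb E_A[f(z\mid X)]}.$$
The analyst picks a maximizer $\tilde z_A$ of $\tilde R_A$. Our results hold however ties are broken.

**Table 1 Three Equally Common Types of Borrower**

| Type | Profit at low rate | Profit at high rate | Probability that the high rate was quoted |
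|---|---|---|---|
| 1 | 0.20 | 0.10 | 1/4 |
| 2 | 0.30 | 0.20 | 1/2 |
| 3 | 0.50 | 0.45 | 3/4 |

Table 1 gives an example with $\Gamma=3$. The low rate is better for everyone. Yet the pooled data predict $0.283$ for the low rate and $0.308$ for the high rate. Splitting off type 2 leaves this mistake in place, while splitting off type 3 corrects it. The predictions for segment $\{1,2\}$ are still biased, but under every admissible policy they are at least $0.225$ for the low rate and at most $0.175$ for the high rate.

We use two measures of loss:
$$\mathrm{Gap}=\sum_{A\in\mathcal A}\mathbb P(A)\Big(\max_z R_A(z)-R_A(\tilde z_A)\Big),\qquad
\mathrm{Shortfall}=R(z^\star)-\sum_{A\in\mathcal A}\mathbb P(A)R_A(\tilde z_A).$$
Here $z^\star$ maximizes $R(z)=\mathbb E[R(z,X)]$. The gap averages the suboptimality that Bertsimas and Kallus test segment by segment. The shortfall compares segmented prediction with the causally optimal uniform decision. Their worst cases are
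$$\mathcal G_\Gamma(K)=\sup_{\text{instance}}\ \inf_{|\mathcal A|\le K}\ \sup_{f\text{ admissible}}\mathrm{Gap},\qquad
\mathcal S_\Gamma(K)=\sup_{\text{instance}}\ \inf_{|\mathcal A|\le K}\ \sup_{f\text{ admissible}}\mathrm{Shortfall}.$$
The segments may thus depend on the true rewards but not on the policy. This describes the best possible labels, such as credit tiers, that are fixed once and then used on whatever records accumulate.

We first show that segmentation cannot in general remove bias, and we isolate two quantities that control the loss regardless (Section 2). We then find the gap with its leading constant (Section 3) and the shortfall with its exact exponent (Section 4). Finally, we find the order of the gap in pricing (Section 5). All proofs are in Section EC.1.

## 2. Residual Confounding and the Loss Within a Segment

### 2.1. The Confounding Error Persists

In a *pricing instance*, $\mathcal Z$ is a finite subset of $(c,c+1]$ and $r(z)=z-c$. Each type's mean demand lies in $[0,1]$ and is non-increasing in $z$. The *confounding error* $E_A(z)$ is predicted demand minus true demand in segment $A$.

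**Theorem 1.** *For every $K$ there are a pricing instance and an admissible policy with the following property. In every segmentation with at most $K$ segments, at least half of the population lies in segments with $\max_z E_A(z)\ge 2g/9$.*

A guarantee that vanishes with $K$ for all menus therefore cannot come from making this error uniformly small.

### 2.2. The Floor and the Upside

Let $\psi(t)=t_+-\Gamma(-t)_+$, and let $L_A(z)$ be the unique root $\ell$ of
$$\mathbb E_A\,\psi(R(z,X)-\ell)=0.$$
This root is an expectile (Newey and Powell 1987). It is known to be the smallest weighted mean attainable with weights in $[1,\Gamma]$; see Aronow and Lee (2013), Bellini et al. (2014), and Yadlowsky et al. (2022). Define the *floor* and the *upside* of a segment by
$$L_A=\max_z L_A(z),\qquad U_A=\max_z\mathbb E_A\big(R(z,X)-L_A\big)_+.$$

**Lemma 1.** *Under every admissible policy,*
$$\max_z R_A(z)\le L_A+gU_A,\qquad R_A(\tilde z_A)\ge L_A-(\Gamma-1)U_A.$$
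*In particular, the gap within $A$ is at most $(\Gamma-1/\Gamma)U_A$.*

A poor decision can be chosen only if some customers lift its prediction to the floor. A segment with little upside is therefore safe, however badly most decisions are predicted in it.

## 3. The Power and Limits of Segmentation in General Problems

Lemma 1 suggests looking for segments whose floor is hard to exceed. Fix $\epsilon>0$ and proceed as follows.

1. Among subsets $A$ of the unassigned population, find one that nearly maximizes $\mathbb P(A)\,e^{L_A/\epsilon}$.
2. Make it a segment, and repeat until there are $K-1$ segments.
3. Let the remainder be the last segment.

If some decision had a large upside on the chosen set, its beneficiaries would form a set with a higher score. This is an increment argument of the kind used for regularity lemmas (Frieze and Kannan 1999). Here it yields the optimal constant.

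**Theorem 2.** *Let $\alpha$ be the root in $(0,1)$ of $\alpha=e^{g\alpha-1}$, and let $C_\Gamma=(\Gamma-1/\Gamma)\alpha$. For all $K$ and $\epsilon>0$,*
$$\mathcal G_\Gamma(K)\le C_\Gamma\,\epsilon+\exp\!\big(-(K-1)e^{-1/\epsilon}\big). \tag{2}$$
*Moreover,*
$$\lim_{K\to\infty}\mathcal G_\Gamma(K)\ln K=C_\Gamma.$$

The bound depends on neither the number of decisions nor the dimension of $X$, and it needs no smoothness. It covers assortments and price vectors as well as single prices. It is also slow: asymptotically, halving the worst-case gap requires squaring the number of segments.¹ Knowing the policy does not change this order.

**Theorem 3.** *For every $K$ there are an instance and an admissible policy under which every segmentation with at most $K$ segments has gap at least $g/(40\lceil\log_2 2K\rceil)$.*

## 4. Competing with the Best Uniform Decision

A manager may ask only that segmented prediction earn as much as $z^\star$, the decision that a perfect unsegmented experiment would select. Gains from customization can then pay for mistakes elsewhere.

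For $1\le k\le\Gamma$, with $0^0=1$, define
$$\Psi(k)=(\Gamma-1)\Big(1+\frac1\Gamma\Big)^k\,\frac{(k-1)^{k-1}}{k^k}.$$
This function is strictly decreasing, since $(\ln\Psi)'=\ln[(1+1/\Gamma)(1-1/k)]<0$. Its end values are $\Psi(1)=\Gamma-1/\Gamma$ and $\Psi(\Gamma)=(1-\Gamma^{-2})^\Gamma<1$. Hence $\Psi(1)>1$ exactly when $\Gamma$ exceeds $\varphi=(1+\sqrt5)/2$. Set $k_\Gamma=1$ if $\Gamma\le\varphi$. Otherwise let $k_\Gamma\in(1,\Gamma)$ solve $\Psi(k)=1$.

**Theorem 4.** *For each fixed $\Gamma>1$,*
$$\mathcal S_\Gamma(K)=K^{-1/k_\Gamma+o(1)}\qquad\text{as }K\to\infty.$$
*If $\Gamma<\varphi$, then $\mathcal S_\Gamma(K)=\Theta(1/K)$.*

The construction first stratifies on $R(z^\star,X)$, a prognostic score in the sense of Hansen (2008). Within each stratum it runs the procedure of Section 3, with a power in place of the exponential.

To see where the golden ratio comes from, normalize the reward of $z^\star$ to zero. Let $U$ be the largest expected positive part of any rival's reward. Giving that rival's beneficiaries their own segment secures a predicted gain of at least $U/\Gamma$. By Lemma 1, the realized gain can fall below this by at most $(\Gamma-1)U$. The split is sure to pay when $1/\Gamma>\Gamma-1$, that is, when $\Gamma<\varphi$. Above that threshold we construct instances in which every segment that is not very small loses money.

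**Table 2 The Constant of Theorem 2 and the Exponent of Theorem 4**

| $\Gamma$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $C_\Gamma$ | 0.35 | 0.70 | 1.39 | 2.83 | 6.69 |
| $k_\Gamma$ | 1 | 1.16 | 1.75 | 3.11 | 6.89 |

At $\Gamma=3$, for example, a worst-case shortfall of $\epsilon$ takes about $\epsilon^{-1.75}$ segments. A worst-case gap of $\epsilon$ takes about $e^{1.39/\epsilon}$.

## 5. The Power and Limits of Segmentation in Pricing

Monotone demand makes the gap polynomial too.

**Theorem 5.** *Every pricing instance has a segmentation with at most $K$ segments whose gap is at most $2\Gamma/\lfloor\sqrt K\rfloor$ under every admissible policy. Conversely, for every $K$ there are a pricing instance and an admissible policy under which every such segmentation has gap at least $2\cdot10^{-5}g^{5/2}/\sqrt K$.*

The upper bound groups customers by their best price and by the profit it earns. Without confounding, grouping by best price alone comes within $1/K$ of full personalization. Confounding adds the second coordinate, and the lower bound shows that no other design has a better worst-case order.

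## 6. Conclusions

We asked how many segments the predictive approach needs under bounded confounding. In the worst case, no fixed number makes its predictions accurate. Exponentially many in $1/\epsilon$ bring it within $\epsilon$ of the segment-wise optimum, and order $\epsilon^{-2}$ do so in pricing. Polynomially many bring it within $\epsilon$ of the best uniform decision, with a degree that starts to rise at the golden ratio.

Our upper bounds establish that good segments exist. They do not show how to learn them from finite samples or compute them efficiently. We have also not determined the shortfall exponent for pricing instances at large $\Gamma$, or for a designer who knows the policy.

## Endnotes

1. The hard instances have decision sets that grow with $K$, as they must. With $m$ decisions, one can group types by their best decision and by its reward rounded to within $1/N$. The argument for Theorem 5 then gives a gap of at most $\Gamma/N$ with $mN$ segments.

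## References

Aronow PM, Lee DKK (2013) Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100(1):235–240.

Bellini F, Klar B, Müller A, Rosazza Gianin E (2014) Generalized quantiles as risk measures. *Insurance Math. Econom.* 54:41–48.

Bertsimas D, Kallus N (2016) The power and limits of predictive approaches to observational-data-driven optimization. arXiv:1605.02347. Revised version in *INFORMS J. Optim.* (2023).

Besbes O, Phillips R, Zeevi A (2010) Testing the validity of a demand model: An operations perspective. *Manufacturing Service Oper. Management* 12(1):162–183.

Casacuberta S, Dwork C, Vadhan S (2024) Complexity-theoretic implications of multicalibration. arXiv:2312.17223.

Cochran WG (1968) The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics* 24(2):295–313.

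Frieze A, Kannan R (1999) Quick approximation to matrices and applications. *Combinatorica* 19(2):175–220.

Gopalan P, Kalai AT, Reingold O, Sharan V, Wieder U (2022) Omnipredictors. *ITCS*. arXiv:2109.05389.

Hansen BB (2008) The prognostic analogue of the propensity score. *Biometrika* 95(2):481–488.

Hébert-Johnson Ú, Kim MP, Reingold O, Rothblum GN (2018) Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Kallus N, Zhou A (2021) Minimax-optimal policy learning under unobserved confounding. *Management Sci.* 67(5):2870–2890.

Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. *Econometrica* 55(4):819–847.

Rosenbaum PR (2002) *Observational Studies*, 2nd ed. (Springer).

Rosenbaum PR, Rubin DB (1984) Reducing bias in observational studies using subclassification on the propensity score. *J. Amer. Statist. Assoc.* 79(387):516–524.

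Spiegler R (2023) Behavioral causal inference. arXiv:2305.18916.

Wang L, Zhou XH (2016) Robust estimation of propensity score weights via subclassification. arXiv:1602.06366.

Yadlowsky S, Namkoong H, Basu S, Duchi J, Tian L (2022) Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.* 50(5):2587–2615.

## EC.1. Omitted Proofs

Write $\mu_z=R(z,X)$ and $[n]=\{1,\dots,n\}$. By (1), $\tilde R_A(z)$ is a weighted mean of $\mu_z$ with weights $w_z(X)\in[1,\Gamma]$.

Conversely, any such weights can be realized after adding a *default* decision that always pays the lowest reward in the instance. Set $f(z\mid x)=\eta w_z(x)$ and give the remaining probability to the default. For small $\eta>0$ this policy is admissible.

Define the seminorm $D_A(\xi)=\mathbb E_A(\xi-\mathbb E_A\xi)_+=\frac12\mathbb E_A|\xi-\mathbb E_A\xi|$. If $w=\Gamma$ where $\xi>\mathbb E_A\xi$ and $w=1$ elsewhere, then
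$$\frac{\mathbb E_A[w\xi]}{\mathbb E_A[w]}-\mathbb E_A\xi=\frac{(\Gamma-1)D_A(\xi)}{\mathbb E_A[w]}\ge gD_A(\xi). \tag{EC.1}$$

*Proof of Theorem 1.* Take $2K$ equally likely unit-demand buyers with valuations $V_1<\dots<V_{2K}$ in $(c,c+1]$, and put $V_0=c$. Place two prices in each interval $(V_{j-1},V_j]$. Demand at both is $\xi_j=\mathbb I[V\ge V_j]$. Give them weights $1+(\Gamma-1)\xi_j$ and $\Gamma-(\Gamma-1)\xi_j$. The total weight is the same for all types, so normalizing gives an admissible policy.

Singleton segments cover at most half of the population. In any other segment, some $j$ has $\mathbb E_A\xi_j\in[1/3,1/2]$, and so $D_A(\xi_j)\ge2/9$. Now apply (EC.1). □

*Proof of Lemma 1.* Note that $\psi(t)=\Gamma(t-gt_+)$. For $\ell\ge L_A$ we have $\mathbb E_A\psi(\mu_z-\ell)\le0$, that is,
$$R_A(z)\le\ell+g\,\mathbb E_A(\mu_z-\ell)_+. \tag{EC.2}$$
Taking $\ell=L_A$ gives the first claim.

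Since $wt\ge\psi(t)$ for $w\in[1,\Gamma]$, we have $\tilde R_A(z)\ge L_A(z)$ for every $z$. So the reward $\mu$ and weight $w$ of $\tilde z_A$ satisfy $\mathbb E_A[w(\mu-L_A)]\ge0$. This implies $\mathbb E_A(L_A-\mu)_+\le\Gamma\,\mathbb E_A(\mu-L_A)_+$, and therefore $\mathbb E_A\mu\ge L_A-(\Gamma-1)U_A$. □

### Two lemmas for the sharp lower bounds

We start from finitely many types and a finite set of *base* decisions. Rewards may lie in any bounded interval and will be rescaled at the end. For a segment $A$, let $L$ be its floor over the base decisions. Let $\mu$ be the reward of a base decision attaining $L$, and put $U=\mathbb E_A(\mu-L)_+$. The equation defining $L$ gives
$$\mathbb E_A(L-\mu)_+=U/\Gamma,\qquad \mathbb E_A\mu=L+gU. \tag{EC.3}$$

**Lemma EC.1.** *Let $0<\zeta<1/2$. Consider a family of segments in each of which every type has conditional probability at most $\zeta$. For each segment $A$ in the family, fix a number*
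$$0\le d_A<\big[g+(1-2\zeta)(\Gamma-1)\big]U.$$
*One can add finitely many decisions so that the following hold.*

*a. Each added decision is dominated by a base decision, and the lowest reward falls by at most $\max_A d_A/\zeta$.*

*b. For every segmentation, some admissible policy gives $R_A(\tilde z_A)=\mathbb E_A\mu-d_A$ in each of its segments that belongs to the family.*

*Proof.* Order the types of $A$ by increasing $\mu$. Let $S$ be the shortest initial stretch that contains $\{\mu\le L\}\cap A$ and has $\mathbb P_A(S)\ge\zeta$. Either $S=\{\mu\le L\}\cap A$ or $\mathbb P_A(S)\le2\zeta$. Since $S$ holds the lowest rewards, in both cases
$$\mathbb E_A[(\mu-L)\mathbb I_{S^c}]\ge(1-2\zeta)U.$$

Add a *decoy* decision with reward $\mu'=\mu-d_A\mathbb I_S/\mathbb P_A(S)$. With weight $1$ on $S$ and $\Gamma$ elsewhere, (EC.3) gives
$$\mathbb E_A[w(\mu'-L)]\ge gU+(\Gamma-1)(1-2\zeta)U-d_A>0.$$
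The decoy is thus predicted to earn more than $L$, and its true value is $\mathbb E_A\mu-d_A$.

Add one decoy for each of the finitely many segments in the family, and add the default. Given a segmentation, assign weights segment by segment. On a segment $A$ of the family, weight its own decoy as above. Give every other non-default reward $\mu''$ weight $\Gamma$ where $\mu''\le L$ and weight $1$ elsewhere. Since $\mu''$ is dominated by a base reward,
$$\mathbb E_A[w(\mu''-L)]=\mathbb E_A\psi(\mu''-L)\le0.$$
The default is also predicted to earn at most $L$. So the decoy is the unique predictive choice in $A$. □

The base decisions will form a *ladder*, defined as follows. Let $\zeta=1/M$ for an integer $M\ge6$, and let $q=1-\zeta$. For $z,x\in[M]^n$, let $J(z,x)$ be the largest $j\in\{0,\dots,n\}$ such that $z_m\ne x_m$ for all $m\le j$. If $x$ is uniform, then $\mathbb P(J\ge j)=q^j$.

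Fix increasing levels $a_j$ for all integers $j\le n$, including negative ones, and a decreasing function $H$ with $H(a_j)=q^j$. Then $\mathbb P(a_J>s)\le H(s)$. Types $(I,x)$ are uniform on $[N]\times[M]^n$. Group $I$ has a baseline reward $u=u_I$. The base decision $(i,z)\in[N]\times[M]^n$ pays
$$u_I+\mathbb I[I=i]\,a_{J(z,x)}.$$

**Lemma EC.2.** *In a ladder, let $(i,z)$ attain the floor $L$ of a segment $A$. Put*
$$\lambda=L-u_i,\qquad p=\mathbb P_A(I=i),\qquad W=\mathbb E_A\big[(L-u)_+\mathbb I[I\ne i]\big].$$
*Suppose that $a_{l-1}<\lambda\le a_l$ for some $l<n$. Then, whenever $\inf_j a_j<t<\lambda$,*
$$U\left(\frac1\Gamma+\frac{\int_t^\lambda H}{q\int_{a_l}^{a_n}H}\right)\ge p(\lambda-t)+W.$$

*Proof.* Let $S_j=\mathbb P_A(I=i,\,J\ge j)$, which equals $p$ for $j\le0$. Let $\beta_j=\psi(a_j-\lambda)-\psi(a_{j-1}-\lambda)>0$. For $j<n$ define
$$T_j=\sum_{m=j+1}^n\beta_mS_m,\qquad T_j^0=\sum_{m=j+1}^n\beta_mq^m,\qquad \tau_j=T_j/T_j^0.$$
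With $i$ and $L$ fixed, $\mathbb E_A\psi(\mu-L)$ equals $T_0$ plus a term that does not depend on $z$. It is zero at our $z$ and at most zero at any other. So $z$ maximizes $T_0$.

For $j\ge0$, redraw the coordinates of $z$ after the $j$th uniformly at random. This leaves $S_m$ unchanged for $m\le j$ and gives it mean $S_jq^{m-j}$ for $m>j$. Maximality yields
$$T_j\ge S_jq^{-j}T_j^0.$$
The same inequality holds for $j<0$. Indeed, the case $j=0$ gives $T_j\ge p\sum_{m>j}\beta_mq^{\max(m,0)}$, and $\max(m,0)\le m-j$.

Thus $S_j\le\tau_jq^j$ for all $j<n$. It follows that $T_{j-1}=\beta_jS_j+T_j\le\tau_jT^0_{j-1}$, so $\tau_j$ is non-decreasing in $j$. Hence $S_j\le\tau_lq^j$ for all $j\le l$, which gives
$$\mathbb P_A(I=i,\ a_J>s)\le\tau_lH(s)\qquad\text{for }t\le s<\lambda.$$

For $m>l$ we have $\beta_m=a_m-a_{m-1}$. Therefore $T_l\le U$ and $T_l^0\ge q\int_{a_l}^{a_n}H$, which bounds $\tau_l$. By (EC.3),
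$$U/\Gamma=\mathbb E_A(L-\mu)_+\ge W+\int_t^\lambda\big(p-\tau_lH(s)\big)\,ds.$$
Substituting the bound on $\tau_l$ completes the proof. □

### Proofs of the main theorems

*Proof of Theorem 2.* **Upper bound.** Condition on the unassigned population and define
$$\Lambda=\sup_A\mathbb P(A)e^{L_A/\epsilon}\ge1,\qquad
\gamma=\sup_{z,\ t\in\mathbb R}\frac{e^{t/\epsilon}\,\mathbb E(\mu_z-t)_+}{\epsilon\Lambda}.$$
If the set $\{\mu_z>s\}$ is not null, its floor is at least $s$. So its probability is at most $\Lambda e^{-s/\epsilon}$, and integrating over $s$ gives $\gamma\le1$.

We now improve this to $\gamma\le\alpha$. Let $A=\{\mu_z>t\}$ have probability $p>0$, and put $\ell=\epsilon\ln(\Lambda/p)\ge L_A$. By (EC.2) and the definition of $\gamma$, we have $R_A(z)\le\ell+g\gamma\epsilon$. With $s=(\ell-t)/\epsilon$, this gives
$$\frac{e^{t/\epsilon}\,\mathbb E(\mu_z-t)_+}{\epsilon\Lambda}\le e^{-s}(s+g\gamma)\le e^{g\gamma-1}.$$
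Hence $\gamma e^{-g\gamma}\le1/e$. The left side is increasing on $[0,1]$, so $\gamma\le\alpha$.

Fix $\theta\in(0,1)$ and choose $A$ with $\mathbb P(A)e^{L_A/\epsilon}\ge\theta\Lambda$. Then $\mathbb P(A)\ge\theta e^{-1/\epsilon}$ and
$$U_A\le\frac{\alpha\epsilon\Lambda e^{-L_A/\epsilon}}{\mathbb P(A)}\le\frac{\alpha\epsilon}{\theta}.$$
By Lemma 1, the gap in $A$ is at most $C_\Gamma\epsilon/\theta$. After $K-1$ such steps, the remainder has mass at most $\exp(-(K-1)\theta e^{-1/\epsilon})$, and the gap within it is at most $1$. Letting $\theta\to1$ proves (2). The choice $1/\epsilon=\ln K-\ln\ln K$ gives $\limsup\mathcal G_\Gamma(K)\ln K\le C_\Gamma$.

**Lower bound.** Use a ladder with $N=1$, $u=0$, $a_j=j\ln(1/q)$, and $H(s)=e^{-s}$. Let $n$ be least with $a_n\ge\ln(K/\zeta^2)+2$. Call a segment *large* if $\mathbb P(A)\ge\zeta/K$. Large segments cover mass at least $1-\zeta$. Each type has probability $\zeta^n\le q^n\le\zeta^2/K$, so its conditional probability in a large segment is at most $\zeta$.

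In a large segment,
$$L\le\mathbb E_A\mu\le\int_0^\infty\min\{1,Ke^{-s}/\zeta\}\,ds=\ln(K/\zeta)+1.$$
Since $a_l<L+\ln(1/q)$, we get $a_l\le a_n+\ln\zeta$ and $q\int_{a_l}^{a_n}H\ge q^3e^{-L}$. Lemma EC.2 with $t=L+\ln\alpha$ now gives
$$U\Big(\frac1\Gamma+\frac{1/\alpha-1}{q^3}\Big)\ge-\ln\alpha=1-g\alpha.$$
Because $1/\Gamma+1/\alpha-1=(1-g\alpha)/\alpha$, it follows that $U\ge q^3\alpha$.

Lemma EC.1 therefore applies to the large segments with $d_A=(1-5\zeta)C_\Gamma$. Every segmentation then has gap at least $(1-\zeta)(1-5\zeta)C_\Gamma$ under some admissible policy. All rewards lie in $[-C_\Gamma/\zeta,\,a_n]$, an interval of length $\ln K+O(1)$ for fixed $\zeta$. Rescale to $[0,1]$, let $K\to\infty$, and then let $\zeta\to0$. □

*Proof of Theorem 3.* We first describe a fixed policy that is also used for Theorem 5. Give every base decision $z$ weight $1$. For every $z$ and every set $S$ of types, add a decoy with reward $\mu_z-\epsilon$ and weight $1+(\Gamma-1)\mathbb I_S$. Each type lies in half of the sets, so normalizing gives an admissible policy.

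If $\tilde z_A$ is a decoy, the gap in $A$ is at least $\epsilon$. Otherwise $\tilde z_A$ maximizes $R_A$, because base decisions are predicted correctly. In that case (EC.1) also gives
$$R_A(z)+gD_A(\mu_z)\le R_A(\tilde z_A)+\epsilon\qquad\text{for every base decision }z. \tag{EC.4}$$

Now let $n=\lceil\log_22K\rceil$ and $\epsilon=g/(20n)$. Let $X$ be uniform on $\{0,1\}^n$. The base decision $z\in\{0,1\}^n$ pays $1/2+J/(2n)$, where $J$ is here the length of the common prefix of $z$ and $X$.

Suppose that $z=\tilde z_A$ is a base decision. By (EC.4), $\mathbb E_A|J-\mathbb E_AJ|\le1/5$. So the integer $l$ nearest to $\mathbb E_AJ$ satisfies $\mathbb E_A|J-l|\le2/5$. If $l<n$, flipping coordinate $l+1$ of $z$ raises $\mathbb E_AJ$ by at least
$$\mathbb P_A(J=l)-\mathbb E_A(J-l)_+\ge1/5,$$
which contradicts optimality. Hence $l=n$ and $\mathbb P_A(X=z)\ge3/5$, so $A$ is a singleton. Singletons cover at most half of the population, and the gap is at least $\epsilon/2$. □

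*Proof of Theorem 4.* **Upper bound.** Fix $k\in[1,\Gamma]$ with $\Psi(k)<1$. We show that $\mathcal S_\Gamma(K)=O(K^{-1/k})$.

Put $b=(k-1)^{k-1}/k^k$ and $h(\gamma)=\gamma/(1+g\gamma)^k$. The function $h$ is increasing on $[0,1/(k-1)]$, read as $[0,\infty)$ when $k=1$. This interval contains $1/(\Gamma-1)$, where $h$ equals $b/\Psi(k)>b$. So $h(\gamma_k)=b$ for some $\gamma_k<1/(\Gamma-1)$. Define $\delta>0$ by $(\Gamma-1)\gamma_k=1-2\delta$.

Split $[0,1]$ into $N$ equal intervals and stratify on $\mu_{z^\star}$. Condition on one stratum, and subtract the left endpoint of its interval from all rewards. Now $0\le\mu_{z^\star}\le1/N$, and every subset of the stratum has floor in $[0,1]$. For a subset $B$, let
$$\Lambda(B)=\sup_{A\subseteq B}\mathbb P(A)L_A^k.$$
We claim that
$$\mathbb E[(\mu_z-t)_+\mathbb I_B]\le\gamma_k\Lambda(B)\,t^{1-k}\qquad\text{for all }z\text{ and }t>0. \tag{EC.5}$$

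Write $\Lambda=\Lambda(B)$. As before, $\mathbb P(B\cap\{\mu_z>s\})\le\Lambda s^{-k}$ for $s>0$, which settles the case $\Lambda=0$. Otherwise, let $\gamma$ be the least constant that can replace $\gamma_k$ in (EC.5). If $k>1$, integration gives $\gamma\le1/(k-1)$. If $k=1$, then $\gamma$ is finite because rewards are bounded.

Let $A=B\cap\{\mu_z>t\}$ have probability $p>0$, and put $\ell=(\Lambda/p)^{1/k}\ge L_A$. By (EC.2), $R_A(z)\le\ell(1+g\gamma)$. With $s=t/\ell$,
$$\frac{t^{k-1}\,\mathbb E[(\mu_z-t)_+\mathbb I_B]}{\Lambda}\le s^{k-1}(1+g\gamma-s)\le b(1+g\gamma)^k.$$
Thus $h(\gamma)\le b$, so $\gamma\le\gamma_k$. This proves (EC.5).

Let $B$ be the unassigned part of the stratum. If $\Lambda(B)>0$, remove a segment $A\subseteq B$ with $\mathbb P(A)L_A^k\ge(1-\delta)\Lambda(B)$. By Lemma 1 and (EC.5),
$$\mathbb P(A)R_A(\tilde z_A)\ge L_A^{1-k}\Big[\mathbb P(A)L_A^k-(\Gamma-1)\gamma_k\Lambda(B)\Big]\ge\delta\Lambda(B).$$
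Do this $\lceil N^{k-1}/\delta\rceil$ times, stopping early if $\Lambda$ reaches zero. The value of $\Lambda$ never increases. So the removed segments earn at least $N^{k-1}\Lambda(B)$ in total, where $B$ is now the final remainder.

For the remainder, we use $L_B\ge0$, Lemma 1, and (EC.5) at $t=1/N$:
$$\mathbb P(B)R_B(\tilde z_B)\ge-(\Gamma-1)\max_z\mathbb E[(\mu_z)_+\mathbb I_B]\ge-\frac{\Gamma-1}{N}-N^{k-1}\Lambda(B).$$
The stratum therefore earns at least $-(\Gamma-1)/N$, while $z^\star$ earns at most $1/N$ there. Over all strata, we have used at most $2N^k/\delta$ segments, and the shortfall is at most $\Gamma/N$.

**Lower bound of order $1/K$.** Take equally likely types $j\in[2K]$. Take two decisions, paying $\mu=1/2+j/(4K)$ and $\mu-g/(33K)$, together with the default. In a segment with at least two types, two independent draws of $\mu$ differ by at least $1/(4K)$ with probability at least $1/2$. Hence $D_A(\mu)\ge1/(32K)$.

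Give the first decision constant weight and the second the weights in (EC.1). The second is then predicted to beat the first in every such segment. These segments cover at least half of the population, so $\mathcal S_\Gamma(K)\ge g/(66K)$.

**Lower bound for $\Gamma>\varphi$.** Fix $1<k<k_\Gamma$. We show that $\mathcal S_\Gamma(K)=\Omega(K^{-1/k})$.

*Choice of constants.* Let $s=(1+1/\Gamma)(1-1/k)\in(0,1)$. Then $(\Gamma-1)s^{k-1}(1+1/\Gamma-s)=\Psi(k)>1$. This rearranges to $(s^{1-k}-g)/(1-s)<\Gamma-1$. We can therefore fix $\zeta=1/M$ so small that
$$\theta:=\frac1{1-s}\left(\frac1\Gamma+\frac{s^{1-k}-1}{q\,\big(q^{k-1}-(3\zeta)^{k-1}\big)}\right)<(1-3\zeta)(\Gamma-1). \tag{EC.6}$$
The positive constants $c_1,c_2,c_3$ below depend only on $\Gamma$, $k$, and $\zeta$.

*The instance.* Take $n$ large enough that $\epsilon=q^{n/k}\le\zeta$. Use a ladder with
$$a_j=\epsilon q^{-j/k},\qquad H(t)=(\epsilon/t)^k,\qquad N=\lfloor\zeta/\epsilon\rfloor,\qquad u_i=i\epsilon.$$
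Then $a_0=\epsilon$, $a_n=1$, and $0<u\le\zeta$. Every base decision pays at least $u$, so $R(z^\star)\ge\mathbb E u$.

Call $A$ *large* if $\mathbb P(A)\ge\pi:=\epsilon^k/(\zeta^{k+1}N)$. In a large segment, each type has conditional probability at most $\zeta$. Moreover, $\mathbb P_A(\mu-u>\zeta)\le H(\zeta)/(N\pi)=\zeta$. Hence $\mathbb E_A(\mu-u)\le2\zeta$, and so $\lambda\le3\zeta$.

*The floor is low relative to the upside.* We claim that every large segment satisfies
$$L-\mathbb E_Au\le\theta U. \tag{EC.7}$$
The left side is at most $p\lambda+W$. If $\lambda\le0$, this is at most $W\le U/\Gamma\le\theta U$. If $\lambda>0$, then $a_l\le\lambda/q<1$ and
$$\frac{\int_{s\lambda}^\lambda H}{q\int_{a_l}^1H}\le\frac{s^{1-k}-1}{q\,(q^{k-1}-\lambda^{k-1})}.$$
Lemma EC.2 with $t=s\lambda$ then gives $(1-s)\theta U\ge(1-s)p\lambda+W$. This proves (EC.7).

*The upside is at least of order $\epsilon$.* Let $\Delta=\mathbb E_A(\mu-u)$. By (EC.3) and (EC.7), $\Delta\le(1+\theta)U$. For each group $i'$, a base decision pays at least $u+\epsilon\mathbb I[I=i']$. The slopes of $\psi$ lie in $[1,\Gamma]$, so
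$$0\ge\mathbb E_A\psi\big(u+\epsilon\mathbb I[I=i']-L\big)\ge\epsilon\,\mathbb P_A(I=i')-\Gamma\Delta.$$
At most one group has $|u-L|<\epsilon/2$, and by this display its conditional probability is at most $\Gamma\Delta/\epsilon$. Since $\mathbb E_A|u-L|\le\Delta+2U$, Markov's inequality bounds the conditional probability of all other groups by $2(\Delta+2U)/\epsilon$. Thus $\epsilon\le(\Gamma+2)\Delta+4U$, and so $U\ge c_1\epsilon$.

*Conclusion.* Apply Lemma EC.1 to the large segments with $d_A=[g+(1-3\zeta)(\Gamma-1)]U$. By (EC.3), (EC.6), and (EC.7), each large segment has
$$R_A(\tilde z_A)=L-(1-3\zeta)(\Gamma-1)U\le\mathbb E_Au-c_2\epsilon.$$
The other segments have total mass at most $K\pi\le2K\epsilon^{k+1}/\zeta^{k+2}$, and no decision pays more than $u+1$. The shortfall is therefore at least $c_2\epsilon(1-K\pi)-K\pi$.

Let $n$ be least with $\epsilon^k=q^n\le c_3/K$, where $c_3$ is small enough. Then the shortfall is at least $c_2\epsilon/2=\Omega(K^{-1/k})$. All rewards lie in $[-2\Gamma/\zeta,\,2]$, so rescaling costs only a constant factor.

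Letting $k$ approach $k_\Gamma$ in these bounds proves the first statement; for $\Gamma\le\varphi$ the lower bound of order $1/K$ is the one used. If $\Gamma<\varphi$, the upper bound applies with $k=1$, which proves the second statement. □

*Proof of Theorem 5.* **Upper bound.** Let $n=\lfloor\sqrt K\rfloor$. Let $z^\star(x)$ be a best price for type $x$, and let $v(x)$ be its profit. Segment by the cell of $(z^\star(x)-c,\,v(x))$ in the $n\times n$ grid on $[0,1]^2$.

Fix a segment. Let $t$ be the upper end of its profit interval and $z_0$ its lowest best price. Monotone demand gives $R(z_0,x)\ge v(x)-1/n\ge t-2/n$ throughout the segment. Hence $\tilde R_A(\tilde z_A)\ge t-2/n$. Since $t-R(\tilde z_A,X)\ge0$ on $A$ and weights lie in $[1,\Gamma]$,
$$t-R_A(\tilde z_A)\le\Gamma\big(t-\tilde R_A(\tilde z_A)\big)\le2\Gamma/n.$$
No price earns more than $t$ in $A$, so this bounds the gap.

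**Lower bound.** Put
$$n=\big\lceil\sqrt{24K/g}\,\big\rceil,\qquad \kappa=\frac1{64(n+2)},\qquad \epsilon=\frac{g^2\kappa}{48}.$$
Types $(u,v)$ are uniform on $[n]^2$. For $i=0,\dots,n+1$, base price $i$ has margin $r_i=\frac12+\frac{i}{2n+4}$ and profit
$$\mu_i=\tfrac14+\kappa\,(v-|i-u|).$$
Add the decoys and the policy from the proof of Theorem 3. Give the decoys of $i$ distinct margins in $(r_i,\,r_i+16\kappa]$.

Demand is profit divided by margin, and it lies in $[0,1]$. It does not increase from price $i$ through its decoys. From any of these decoys to price $i+1$, the margin grows by a factor of at least $1+16\kappa$. The profit is at least $1/8$ and rises by at most $2\kappa$, so it grows by at most that factor. Demand is therefore non-increasing, and this is a pricing instance.

Suppose that $\tilde z_A$ is a base price $i$. It maximizes $R_A$, so $i\in[n]$. Let $p_+,p_0,p_-$ be the conditional probabilities of $u>i$, $u=i$, and $u<i$. We have
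$$\mu_{i\pm1}-\mu_i=\kappa\big(2\,\mathbb I[\pm(u-i)>0]-1\big),$$
so optimality gives $p_\pm\le1/2$. By (EC.4), $D_A(\mu_i)\le\epsilon/g$. The triangle inequality then gives
$$D_A(\mu_{i\pm1})\ge2\kappa p_\pm(1-p_\pm)-\epsilon/g\ge\kappa p_\pm-\epsilon/g.$$
Adding (EC.4) for $i+1$ and $i-1$ yields $g\kappa(1-p_0)\le2\kappa p_0+4\epsilon$. Hence $p_0\ge g/6$.

The integer $v-|i-u|$ has mean absolute deviation at most $2\epsilon/(g\kappa)=g/24$ on $A$. So it equals one fixed integer except with conditional probability at most $g/12$. Together with $p_0\ge g/6$, this shows that a single type has conditional probability at least $g/12$. Therefore $\mathbb P(A)\le12/(gn^2)\le1/(2K)$.

At least half of the population thus lies in segments that choose a decoy. Since $n+2\le8\sqrt{K/g}$, the gap is at least $\epsilon/2\ge2\cdot10^{-5}g^{5/2}/\sqrt K$. □
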